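\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Local Voting of Integrator Agents with Independent Heavy-Tailed Weights: $3/2$ Is the Critical Moment for a Network-Independent Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amelina, Fradkov, Jiang and Vergados analyzed the local voting protocol with nonvanishing step size for random link weights of finite variance. We determine how far this assumption can be weakened for integrator agents with independent nonnegative weights. Suppose that the mean weighted in-degrees are bounded and that the $p$-th moment of each weight is at most a fixed multiple of its mean, where $1<p\le2$. Then one positive step size gives $p$-th mean consensus on all noise-free networks with a constant mean graph containing a spanning tree if and only if $p>3/2$.

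For $p>3/2$ the admissible step size does not depend on the number of agents, the directed topology or the maximal delay. Neither does our bound on the distance of an agent from the averaged model. Under measurement noise the same step size gives approximate consensus.

For balanced networks of $n$ agents without delay, the largest safe step size has order $(\ln n)^{-2}$ at $p=3/2$ and order $n^{-(3-2p)/(p-1)}$ for $p<3/2$. In the latter range, a step size larger by a constant factor lets suitable weights make a directed ring diverge exponentially with probability one.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols with random link weights describe networks in which links fail, channel gains fluctuate, or the weights are themselves estimates. An agent in such a network may know the statistics of its own links, but it rarely knows the size or shape of the whole network. It therefore matters whether the step size can be chosen from local statistics alone.

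In \cite{AFJV}, local voting with nonvanishing step size was studied under switching topology, noise and delays. One stated advance of that work was to replace bounded weights by weights of finite variance. With unbounded weights an agent sometimes overshoots its neighbors, however small the step size is. The states then need not remain in the convex hull of the initial data.

{\em In this paper, we ask how heavy the tails of the weights may be before no single step size works for all networks.} For integrator agents with independent weights, the critical moment turns out to be $3/2$.

In the literature, network-independent results rest on second moments. In \cite{FH}, the mean square deviation of the consensus value was bounded by local quantities, for random stochastic matrices that preserve the average in expectation. In \cite{NL,LWZ}, gain conditions uniform in the number of agents were obtained for Gaussian multiplicative noise on balanced or undirected graphs. Delays and random graphs were treated in \cite{ZLZ,LW}. Quadratic comparison functions for unbalanced products of random stochastic matrices were developed in \cite{TN}, and the choice of step size for noisy local voting was examined in \cite{AAIJ}. The quadratic functions behind this theory have infinite expectation when the weights have infinite variance.

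As for heavy tails, they have been considered in initial states \cite{Zuo}, in gradient noise \cite{ACS}, and as a consequence of mean square instability \cite{WE}. The closest phenomenon known to us concerns directed polymers on $\mathbb Z^d$. In \cite{Viv}, it was shown that for a tail index in $(1,2)$ a weak disorder phase exists exactly when the index exceeds $1+2/d$; see \cite{Gom} for related moment estimates. Expanding in the random weights and estimating $p$-th moments is a standard approach there. However, the polymer expansion has positive kernels on a known lattice. Ours has kernels of both signs and must be controlled on every digraph. To our knowledge, no critical moment for consensus weights has been identified before.

The paper makes three contributions. First, we prove that a moment of any order $p>3/2$, normalized as in {\bf A2} below, gives a step size and an averaging bound that are uniform over all digraphs and bounded delays. The main tool is a new inequality for Markov chains, Lemma~\ref{key}. Second, we construct weights on a directed ring for which $p$-th mean consensus fails when $p\le3/2$ and the ring is large. For $p<3/2$ the divergence is almost sure. Third, we show that the two bounds match: they give the order of the largest safe step size for balanced networks without delay, for every $p\in(1,2]$.

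Section II describes the model and proves two lemmas. Section III states the upper and lower bounds. Section IV applies them to weights with a given distribution, and Section V lists what remains open.

\section{Preliminaries}

\subsection{Notation}
Agent indices are written as superscripts, following \cite{AFJV}. The main symbols are listed below.

\begin{center}
\begin{tabular}{|l|l|}
\hline
$N$ & the set of agents $\{1,\ldots,n\}$\\
$\bar d$, $\bar n$ & the maximal delay, and $n(\bar d+1)$\\
$S$ & $N\times\{0,\ldots,\bar d\}$; agent $i$ is identified with $(i,0)$\\
$e_k$, $\underline1$ & a coordinate vector, and the vector of ones\\
$\osc(\bar x)$ & $\max_l x^l-\min_l x^l$\\
$P_{t,s}$ & the product $P_{t-1}\cdots P_s$, with $P_{s,s}=I$\\
$\rho(\cdot)$ & spectral radius\\
$x\vee y$, $x_+$ & $\max\{x,y\}$ and $\max\{x,0\}$\\
\hline
\end{tabular}
\end{center}

Throughout, $1<p\le2$. For $0\le m\le1$ put
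\begin{equation}
\Theta_p(m)=\int_m^{1+m}r^{2p-4}\,dr .
\end{equation}
This function is nonincreasing in $m$ and is at least $1/4$. For $p>3/2$ we have $\Theta_p(0)=1/(2p-3)$. Also $\Theta_{3/2}(1/n)=\ln(n+1)$, and for fixed $p<3/2$ the value $\Theta_p(1/n)$ has order $n^{3-2p}$.

\subsection{Problem Statement}

\subsubsection{The network model}
We take the model of \cite{AFJV} with integrator dynamics $x_{t+1}^i=x_t^i+u_t^i$. Agent $i$ observes
\[
y_t^{i,i}=x_t^i+w_t^{i,i},\qquad y_t^{i,j}=x^j_{t-d_t^{i,j}}+w_t^{i,j},
\]
where the $w_t^{i,j}$ are noises and the $d_t^{i,j}\in\{0,\ldots,\bar d\}$ are delays. The states at times $-\bar d,\ldots,0$ are deterministic.

\subsubsection{The local voting protocol}
With a constant step size $\alpha>0$, the control is
\begin{equation}\label{prot}
u_t^i=\alpha\sum_{j\ne i}b_t^{i,j}(y_t^{i,j}-y_t^{i,i}).
\end{equation}
The weights $b_t^{i,j}\ge0$ are random. An absent link has weight zero, so switching topology is included.

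\subsubsection{The averaged model}
The extended state $\bar X_t\in\mathbb R^S$ has entries $X_t^{(j,r)}=x^j_{t-r}$. The averaged model is $\bar Z_{t+1}=P_t\bar Z_t$, $\bar Z_0=\bar X_0$, where
\[
P_t(i,(j,r))=\alpha\,\E b_t^{i,j}\Pr(d_t^{i,j}=r)\quad(j\neq i),\qquad
P_t(i,i)=1-\alpha\sum_{j\ne i}\E b_t^{i,j},
\]
$P_t((j,r),(j,r-1))=1$ for $r\ge1$, and all other entries vanish. We write $z_t^i$ for the entry of $\bar Z_t$ at agent $i$.

\subsubsection{Consensus concepts}
Under noise and a constant step size the common value may drift, so we measure disagreement by the oscillation.

\begin{definition}
A network achieves \emph{$p$-th mean $\varepsilon$-consensus} if $\limsup_{t\to\infty}\E\osc(\bar X_t)^p\le\varepsilon$ for all initial data. For $\varepsilon=0$ we speak of \emph{$p$-th mean consensus}. It achieves \emph{almost sure consensus} if, for all initial data, $\osc(\bar X_t)\to0$ with probability one.
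\end{definition}

\subsection{Preliminary Results}

\subsubsection{An inequality for Markov chains}
Let $P_0,\ldots,P_{T-1}$ be any stochastic matrices on a finite set $S$, and let $i_0\in S$. Run two walkers backward in time from $Y_T=Y_T'=i_0$, as follows. Suppose that $(Y_{t+1},Y'_{t+1})=(k,k')$.
\begin{itemize}
\item If $k\ne k'$, draw $Y_t$ and $Y_t'$ independently from $P_t(k,\cdot)$ and $P_t(k',\cdot)$.
\item If $k=k'$, do the same with probability $1/2$. Otherwise use one draw from $P_t(k,\cdot)$ for both walkers.
\end{itemize}
Each walker alone is a Markov chain with transition matrices $P_t$. Define
\[
\mu_t(k)=\Pr(Y_t=k),\qquad \nu_t(k)=\Pr(Y_t=Y_t'=k),\qquad g_t(k)=\mu_t(k)^{p-1}\nu_t(k)^{2-p}.
\]
Pairs of this kind occur in the theory of sticky flows \cite{LR}. The use of a biconvex function in the next proof follows the method of Burkholder \cite{Bur}.

\begin{Lemma}\label{key}
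Let $0\le s\le T$ and $f:S\to[0,1]$. Put $h_t=P_{t,s}f$, $m=\E f(Y_s)$ and $m_2=\E[f(Y_s)f(Y_s')]$. Then $m^2\le m_2\le m$ and
\begin{equation}\label{keyeq}
\sum_{t=s}^{T-1}\sum_{k}g_{t+1}(k)\sum_{l,l'}P_t(k,l)P_t(k,l')\,|h_t(l)-h_t(l')|^p
\le100\,\Theta_p(m)\,m^{p-1}m_2^{2-p}.
\end{equation}
For $m=0$ the right side is read as zero.
\end{Lemma}

\begin{IEEEproof}
As $t$ decreases, $h_t(Y_t)$ is a martingale starting at $m$. The product $h_t(Y_t)h_t(Y_t')$ is a submartingale: independent draws preserve its mean, and a common draw cannot lower it. Hence $m_2\ge m^2$, and $m_2\le m$ is clear. If $m=0$, then $h_t(Y_t)=0$ almost surely and the left side of \eqref{keyeq} vanishes.

Let $m>0$ and $\beta=2p-3\in(-1,1]$. For $x,y\in[m,1+m]$ define
\[
\chi(x)=\int_m^x r^{\beta-1}dr,\qquad \phi(x)=x\chi(x),\qquad \psi(x,y)=xy\,\chi(x\vee y).
\]
Then $0\le\chi\le\Theta_p(m)$, and $\phi''(x)=(1+\beta)x^{\beta-1}$ is positive and nonincreasing. The symmetric function $\psi$ is convex in each variable. Indeed, it is linear in $x\le y$ with slope $y\chi(y)$, and for $x\ge y$ it equals $y\phi(x)$, whose slope at $y$ is $y\chi(y)+y^{1+\beta}$.

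Let $H,H'$ be independent and identically distributed in $[m,1+m]$, with mean $z$. Put $\Delta=|H-H'|$ and $J=H\vee H'$. Jensen's inequality and the formula for $\phi''$ give
\begin{equation}\label{gainA}
\E\phi(H)-\phi(z)\ge\E\Big[\frac{\phi(H)+\phi(H')}2-\phi\Big(\frac{H+H'}2\Big)\Big]
\ge\frac{p-1}4\,\E[\Delta^2J^{\beta-1}].
\end{equation}

We need a similar estimate for $\psi$. By convexity in the second variable,
\[
\E\psi(H,H')-\psi(z,z)\ge z\,\E\big[H(\chi(H\vee z)-\chi(z))\big]\ge\E[z(H-z)_+H^\beta].
\]
The function $\psi(x,x)$ has second derivative $2\chi(x)+(3+\beta)x^\beta\ge2x^\beta$. Its first-order Taylor remainder at $z$ is therefore nonnegative, and for $H>z$ it is at least
\[
2\int_z^H(H-r)r^\beta dr\ge2H^{\beta-1}\int_z^H(H-r)r\,dr\ge\tfrac13(H-z)^2H^\beta .
\]
Since $z+(H-z)/3\ge H/3$, these two estimates give
\[
\tfrac12\E\psi(H,H')+\tfrac12\E\psi(H,H)-\psi(z,z)\ge\tfrac16\E[(H-z)_+H^{1+\beta}].
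\]
On the other hand,
\begin{align*}
\E[\Delta J^{1+\beta}]&=2\E[(H-H')_+H^{1+\beta}]\\
&\le2\E[(H-z)_+H^{1+\beta}]+2\,\E(z-H')_+\,\E H^{1+\beta}
\le4\E[(H-z)_+H^{1+\beta}].
\end{align*}
The last step uses $\E(z-H')_+=\E(H-z)_+$ and the nonnegative correlation of two nondecreasing functions of $H$. Thus
\begin{equation}\label{gainB}
\tfrac12\E\psi(H,H')+\tfrac12\E\psi(H,H)-\psi(z,z)\ge\tfrac1{24}\E[\Delta J^{1+\beta}].
\end{equation}

Write $\E_{t,k}$ for expectation when $H=m+h_t(l)$ and $l$ has law $P_t(k,\cdot)$. In this case $z=m+h_{t+1}(k)$. Sum the expected increments of $\phi(m+h_t(Y_t))$ from $t=T$ down to $t=s$. By \eqref{gainA} and $\phi\ge0$,
\[
\sum_{t,k}\mu_{t+1}(k)\E_{t,k}[\Delta^2J^{\beta-1}]\le\frac4{p-1}\E\phi(m+f(Y_s))\le\frac{8}{p-1}\Theta_p(m)\,m .
\]
Do the same for $\psi(m+h_t(Y_t),m+h_t(Y_t'))$. When the walkers are apart, its conditional mean increment is nonnegative by convexity in each variable. When they are together, \eqref{gainB} applies. Hence
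\[
\sum_{t,k}\nu_{t+1}(k)\E_{t,k}[\Delta J^{1+\beta}]\le24\,\Theta_p(m)(m_2+3m^2)\le96\,\Theta_p(m)\,m_2 .
\]
The choice of $\beta$ gives the identity
\[
\Delta^p=(\Delta^2J^{\beta-1})^{p-1}(\Delta J^{1+\beta})^{2-p}.
\]
H\"older's inequality now yields \eqref{keyeq} with the constant $96\,(12(p-1))^{-(p-1)}\le96e^{1/(12e)}<100$.
\end{IEEEproof}

Taking $f=e_k$ shows that $\mu_t^2\le\nu_t\le\mu_t$, and therefore
\begin{equation}\label{gmu}
\mu_t(k)^{3-p}\le g_t(k)\le\mu_t(k).
\end{equation}

\subsubsection{A bound on cancellation}
The next elementary lemma is a real-variable analogue of Mahler's coefficient inequality \cite{Mah}.

\begin{Lemma}\label{poly}
Let $U_1,\ldots,U_R$ be independent and uniform on $[0,1]$. Let $F$ be a complex polynomial in these variables that is affine in each of them, and let $c\ne0$ be any of its coefficients. Then
\[
\E|F|^{-1/2}\le4^R|c|^{-1/2},\qquad \E|F|^p\ge(16^{-R}|c|)^p .
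\]
\end{Lemma}

\begin{IEEEproof}
For complex $a,b$ we have $\E|a+bU_1|^{-1/2}\le4(|a|\vee|b|)^{-1/2}$. If $|b|<|a|/2$, this follows from $|a+bU_1|\ge|a|/2$. Otherwise it follows from $\int_0^1|u-v|^{-1/2}du\le2\sqrt2$, valid for all complex $v$. Write $F=F_0+U_RF_1$, integrate over $U_R$, and apply induction to whichever of $F_0,F_1$ contains $c$. This proves the first bound. The second follows by Jensen's inequality.
\end{IEEEproof}

\section{Main Results}
The proofs of the theorems are given in the appendices.

\subsection{Main Assumptions}

{\bf A1}. All weights, delays and noises are mutually independent. The noises are centered, with variance at most $\sigma_w^2$.

{\bf A2}. For given $p\in(1,2]$ and $K>0$, and for all $i,j,t$,
\[
\sum_{j\ne i}\E b_t^{i,j}\le K,\qquad \E(b_t^{i,j})^p\le K^{p-1}\E b_t^{i,j}.
\]

{\bf A3}. The means $b^{i,j}=\E b_t^{i,j}$ and the laws of the delays do not depend on $t$. The digraph with edges $\{(j,i):b^{i,j}>0\}$ has a spanning tree.

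\smallskip
Under {\bf A3}, we call the network \emph{balanced} if $\sum_jb^{i,j}=\sum_jb^{j,i}$ for every $i$.

Condition {\bf A2} involves only the links of one agent. Its second inequality is unchanged when a link is switched off independently with any probability. Weights with constant means and bounded variances, as in \cite{AFJV}, satisfy {\bf A2} with $p=2$ and some $K$. By Jensen's inequality, the condition becomes weaker as $p$ decreases. We put
\[
\gamma=(\alpha K)^{p-1}.
\]

\subsection{The General Network with Delay in Measurement}

The first theorem needs no connectivity, and the laws of the weights and delays may vary with time.

\begin{Theorem}\label{T1}
If conditions {\bf A1}, {\bf A2} hold with $3/2<p\le2$ and
\begin{equation}\label{step}
3200\,\gamma\le2p-3,
\end{equation}
{\bf then} for every agent $i$ and every $T$
\begin{equation}\label{avg}
\E|x_T^i-z_T^i|^p\le\frac{3200\,\gamma}{2p-3}\osc(\bar X_0)^p+32(\alpha K\sigma_w)^p\,T .
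\end{equation}
\end{Theorem}

Neither $n$ nor $\bar d$ appears in \eqref{step} or \eqref{avg}, and without noise the bound is uniform in time. The bound in \cite[Theorem 3]{AFJV} has the form $c_1\tau_Te^{c_2\tau_T^2}\alpha$, where $\tau_T=2^{\bar d}\alpha T$ and $c_1$ depends on $n$ and $T$. That bound covers more general agents and a maximum over time of the whole error vector, whereas \eqref{avg} concerns one agent at one time.

\begin{Theorem}\label{T2}
Let conditions {\bf A1}--{\bf A3} hold. If either
\begin{itemize}
\item[(a)] $p>3/2$ and \eqref{step} holds, or
\item[(b)] the network is balanced and $3200\,\gamma\,\Theta_p(1/\bar n)\le1$,
\end{itemize}
{\bf then} for all $t$
\begin{equation}\label{cons}
\E\osc(\bar X_t)^p\le Ce^{-c\alpha t}\osc(\bar X_0)^p+C\alpha^{p-1}\sigma_w^p .
\end{equation}
The constants $C,c>0$ depend only on $p,K,n,\bar d$ and the mean weights.
\end{Theorem}

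Thus $p$-th mean $\varepsilon$-consensus holds with $\varepsilon=C\alpha^{p-1}\sigma_w^p$. Without noise the right side of \eqref{cons} is summable, so both $p$-th mean and almost sure consensus hold. In case (a) the speed and accuracy depend on the network, but the admissible step size does not.

\subsection{Lower Bounds on the Directed Ring}

Consider $n\ge4$ agents, indexed modulo $n$, without noise or delay:
\begin{equation}\label{ring}
x_{t+1}^i=x_t^i+\alpha b_t^i(x_t^{i+1}-x_t^i).
\end{equation}
The weights $b_t^i$ are independent and identically distributed (i.i.d.), with finite positive mean. This network is balanced and satisfies {\bf A1} and {\bf A3}.

\begin{Theorem}\label{T3}
There is an absolute constant $C_1$ with the following property. If $1<p\le2$, $n\ge4$ and $\gamma\,\Theta_p(1/n)\ge C_1$, {\bf then} there is a bounded positive weight law satisfying {\bf A2} such that, in \eqref{ring},
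\[
\liminf_{T\to\infty}\frac1T\ln\E\osc(\bar x_T)^p>0
\]
for every nonconstant $\bar x_0$.
\end{Theorem}

A moment can grow because of rare events while typical trajectories converge. The next theorem shows that below $3/2$ the trajectories themselves can diverge.

\begin{Theorem}\label{T4}
There is an absolute constant $C_2$ with the following property. If $1<p<3/2$, $n\ge4$ and $\gamma\,n^{3-2p}\ge C_2$, {\bf then} there is a bounded positive weight law satisfying {\bf A2} such that, in \eqref{ring},
\[
\liminf_{T\to\infty}\frac1T\ln\osc(\bar x_T)>0\quad\text{almost surely}
\]
for every nonconstant $\bar x_0$.
\end{Theorem}

In both theorems the law depends on $n,p,\alpha$ and $K$. When $\alpha K<1$, the averaged model of these rings converges to consensus, so it gives no warning of the divergence.

Let $\alpha_p(n)$ be the supremum of the step sizes that give $p$-th mean consensus on all balanced $n$-agent networks that satisfy {\bf A1}--{\bf A3} and have no noise or delay. Theorems~\ref{T2}--\ref{T4} immediately give the following result.

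\begin{Corollary}
For all $1<p\le2$ and $n\ge4$,
\[
\frac1{3200}\le(\alpha_p(n)K)^{p-1}\,\Theta_p(1/n)\le C_1 .
\]
In particular, up to factors depending only on $p$,
\[
\alpha_p(n)K\asymp
\begin{cases}
1,&3/2<p\le2,\\
(\ln n)^{-2},&p=3/2,\\
n^{-(3-2p)/(p-1)},&1<p<3/2.
\end{cases}
\]
For $p<3/2$ the order is the same if almost sure consensus is required instead. A step size depending only on $p$ and $K$ gives $p$-th mean consensus on all noise-free networks satisfying {\bf A1}--{\bf A3} if and only if $p>3/2$.
\end{Corollary}

The exponent has a simple informal explanation. A ring needs about $n^2$ steps to relax, and it draws about $n^3$ weights in that time. Neighbors differ by about $1/n$ of the amplitude of the slowest mode, and one agent has a share $1/n$ in that mode. A single weight of size $n^2$ can therefore undo the relaxation. With tail index $\theta$, the largest of $n^3$ weights has size about $n^{3/\theta}$, which exceeds $n^2$ when $\theta<3/2$. Lemma~\ref{key} is what shows that no other digraph or delay pattern requires a higher exponent.

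\section{Weights with a Given Distribution}

\subsection{Problem Statement}
In an application the law of the weights is usually fixed while the network grows. Let $\xi\ge0$ be a random variable with $0<\E\xi<\infty$. A \emph{$\xi$-network} is a noise-free network satisfying {\bf A1} and {\bf A3} in which each weight is a copy of $\xi$ multiplied by an independent indicator that the link is present. We ask whether the step size can be chosen from the law of $\xi$ and a bound on the expected number of neighbors.

\subsection{Choice of the Step Size}

\begin{Theorem}\label{T5}
(a) If $\E\xi^p<\infty$ for some $p\in(3/2,2]$, {\bf then} for every $k>0$ there is $\alpha_0>0$ with the following property. Each $\alpha\le\alpha_0$ gives $p$-th mean and almost sure consensus on all $\xi$-networks in which every agent has at most $k$ incoming links in expectation.

(b) If $\limsup_{y\to\infty}y^{3/2}\Pr(\xi>y)=\infty$, {\bf then} for every $\alpha>0$ there is a ring \eqref{ring} with weights distributed as $\xi$ on which $\E\osc(\bar x_t)$ does not tend to zero for any nonconstant $\bar x_0$. If $\alpha\E\xi<1$, the ring can be chosen so that $\E\osc(\bar x_t)\to\infty$.
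\end{Theorem}

Power tails arise naturally from ratios, and the load balancing weights of \cite{AFJV} are ratios of productivities. As an illustration, suppose that each link uses a fresh ratio of two independent gamma-distributed estimates with shape parameter $\theta>1$. Then $\Pr(\xi>y)\asymp y^{-\theta}$, and the variance is finite only for $\theta>2$. By Theorem~\ref{T5}, a network-independent step size making $\E\osc(\bar X_t)\to0$ exists for every $\theta>3/2$ and for no $\theta<3/2$.

\section{Conclusion}
For integrator agents with independent weights, the finite variance assumption of \cite{AFJV} can be replaced by {\bf A2} with any $p>3/2$, and the step size can then be chosen without knowing the network. For $p$-th mean consensus this range of $p$ is exact. Among balanced networks without delay, the directed ring requires the smallest step size, up to a factor depending on $p$.

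At $p=3/2$ we have proved divergence of the $p$-th moment only; almost sure divergence is not settled. We have also not determined the dependence on $n$ for unbalanced networks when $p\le3/2$, or treated dependent weights or nonlinear agents. The absolute constants are not optimized, and those in the lower bounds are very large.

\appendices

\section{Proof of Theorem \ref{T1}}
Since $\Theta_p\ge1/4$, each step size condition in Theorems~\ref{T1} and \ref{T2} implies $\alpha K\le\gamma\le1/800$. Hence $P_t$ is stochastic and $P_t(i,i)>1/2$ for $i\in N$. For $i\in N$ define
\[
\Gamma_t^i(\bar X)=\sum_{l\in S}P_t(i,l)|X^l-X^i|^p .
\]
In \eqref{keyeq}, keep only the terms with $k\in N$ and with $l=k$ or $l'=k$. This gives
\begin{equation}\label{keyG}
\sum_{t=s}^{T-1}\sum_{i\in N}g_{t+1}(i)\,\Gamma_t^i(P_{t,s}f)\le100\,\Theta_p(m)\,m^{p-1}m_2^{2-p}.
\end{equation}

We use the inequality of von Bahr and Esseen \cite{BE} in the form
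\begin{equation}\label{vBE}
\E|A+B|^p\le\E|A|^p+2\E|B|^p\qquad\text{if }\E(B\mid A)=0 .
\end{equation}
It follows from the pointwise bound $|a+b|^p\le|a|^p+p|a|^{p-1}\mathrm{sgn}(a)\,b+2|b|^p$.

The vector $\bar v_t=\bar X_{t+1}-P_t\bar X_t$ vanishes outside $N$. Put $V_t^i=\E|v_t^i|^p$ and $\zeta=8(\alpha K\sigma_w)^p$.

\begin{Proposition}
All $V_t^i$ are finite. For every $\bar c\in\mathbb R^S$ and $a\in\mathbb R$,
\begin{equation}\label{mart}
\E|a+\bar c^{\rm T}(\bar X_t-\bar Z_t)|^p\le|a|^p+2\sum_{s<t}\sum_{k\in N}|\bar c^{\rm T}P_{t,s+1}e_k|^pV_s^k .
\end{equation}
Moreover,
\begin{equation}\label{rec}
V_t^i\le\zeta+8\gamma\,\Gamma_t^i(\bar Z_t)+16\gamma\sum_{s<t}\sum_{k\in N}\Gamma_t^i(P_{t,s+1}e_k)V_s^k .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
Fix $i,t$ and write $b_j=b_t^{i,j}$. The function $r^{p-1}$ is subadditive and concave, so {\bf A1} and {\bf A2} give
\[
\E\Big[b_j\Big(\sum_lb_l\Big)^{p-1}\Big]\le\E b_j^p+K^{p-1}\E b_j\le2K^{p-1}\E b_j .
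\]
By H\"older's inequality, $|\sum_jb_jy_j|^p\le(\sum_lb_l)^{p-1}\sum_jb_j|y_j|^p$. Hence, for any random vector $(y_j)$ independent of $(b_j)$,
\begin{equation}\label{row}
\E\Big|\sum_jb_jy_j\Big|^p\le2K^{p-1}\sum_j\E b_j\,\E|y_j|^p .
\end{equation}
We have $v_t^i=A-\E(A\mid\bar X_t)+B$, where
\[
A=\alpha\sum_jb_j(x^j_{t-d_t^{i,j}}-x_t^i),\qquad B=\alpha\sum_jb_j(w_t^{i,j}-w_t^{i,i}).
\]
By \eqref{row}, $\E|A|^p\le2\gamma\,\E\Gamma_t^i(\bar X_t)$ and $\E|B|^p\le4(\alpha K\sigma_w)^p$. Centering $A$ multiplies its $p$-th moment by at most $4$. The variable $B$ is centered given $\bar X_t$, the weights and the delays. Thus \eqref{vBE} gives
\begin{equation}\label{Vone}
V_t^i\le\zeta+8\gamma\,\E\Gamma_t^i(\bar X_t).
\end{equation}
Finiteness follows by induction on $t$.

Next, $\bar X_t-\bar Z_t=\sum_{s<t}\sum_kv_s^kP_{t,s+1}e_k$. Each $v_s^k$ is centered given the past and the variables of the other agents at time $s$. Applying \eqref{vBE} term by term, in lexicographic order of $(s,k)$, proves \eqref{mart}. To obtain \eqref{rec}, use \eqref{mart} with $\bar c=e_l-e_i$ and $a=\bar c^{\rm T}\bar Z_t$ in \eqref{Vone}.
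\end{IEEEproof}

\begin{IEEEproof}[Proof of the theorem]
Start the walkers at the agent $i_0$ of interest at time $T$, and put
\[
\Sigma=\sum_{t<T}\sum_{i\in N}g_{t+1}(i)V_t^i,\qquad\Theta=\frac1{2p-3}.
\]
Multiply \eqref{rec} by $g_{t+1}(i)$ and sum over $t<T$ and $i\in N$. By \eqref{gmu}, the first term contributes at most $\zeta T$. For the second term, write $\bar X_0$ as a constant vector plus $\osc(\bar X_0)f$ with $0\le f\le1$, and apply \eqref{keyG} with $s=0$. For the third, apply \eqref{keyG} at time $s+1$ with $f=e_k$; its right side is then at most $100\,\Theta\,g_{s+1}(k)$. We obtain
\[
\Sigma\le\zeta T+800\gamma\Theta\osc(\bar X_0)^p+1600\gamma\Theta\,\Sigma .
\]
By \eqref{step}, $1600\gamma\Theta\le1/2$. Also $P_{T,s+1}(i_0,k)=\mu_{s+1}(k)$, and $\mu^p\le\mu^{3-p}\le g$ because $p>3/2$. Hence \eqref{mart} yields
\[
\E|x_T^{i_0}-z_T^{i_0}|^p\le2\Sigma\le4\zeta T+3200\gamma\Theta\osc(\bar X_0)^p,
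\]
which is \eqref{avg}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}
Here $P_t=P$ and $\Gamma_t^i=\Gamma^i$. The letters $C,c_0,c_1,\theta$ denote positive constants depending only on $p,K,n,\bar d$ and the mean weights. The value of $C$ may change from line to line.

\begin{Proposition}\label{contr}
If $\alpha K\le1/2$, then $\osc(P^t\bar X)\le Ce^{-c_1\alpha t}\osc(\bar X)$ for all $t$ and $\bar X$.
\end{Proposition}

\begin{IEEEproof}
Put $\ell=\lceil1/(\alpha K)\rceil$ and $T_0=n(\ell+\bar d)$, so that $\alpha KT_0\le n(2+\bar d)$. Consider the Markov chain with transition matrix $P$, started at an agent $i$ with parent $j$ in the spanning tree. The probability that its first move occurs within $\ell$ steps and leads to some $(j,r)$ is at least
\[
\ell\alpha b^{i,j}(1-\alpha K)^{\ell-1}\ge b^{i,j}/(4K).
\]
From $(j,r)$ it reaches $j$ in $r\le\bar d$ steps. Thus, from any state, it reaches the root within $T_0$ steps with probability bounded below independently of $\alpha$. It then stays there until step $T_0$ with probability at least $(1-\alpha K)^{T_0}\ge4^{-n(2+\bar d)}$.

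All entries in one column of $P^{T_0}$ are therefore at least some $c_0\in(0,1)$. It follows that $\osc(P^t\bar X)\le(1-c_0)^{\lfloor t/T_0\rfloor}\osc(\bar X)$.
\end{IEEEproof}

In particular, $P$ has a unique stationary law $\pi$, and the $n\times n$ matrix
\[
G(i,k)=\sum_{t\ge0}\Gamma^i(P^te_k),\qquad i,k\in N,
\]
is finite.

\begin{Proposition}\label{rad}
In both cases of Theorem~\ref{T2}, $\rho(16\gamma G)\le1/2$.
\end{Proposition}

\begin{IEEEproof}
Let $P_\delta=(1-\delta)P+\delta\,\underline1\,\underline1^{\rm T}/\bar n$, with stationary law $\pi_\delta$. For small $\delta>0$ its diagonal entries on $N$ exceed $1/2$, so \eqref{keyG} holds for it. Define $G_{\delta,R}$ like $G$, using $P_\delta$ throughout and summing only over $t<R$.

Apply \eqref{keyG} with $s=0$ and $f=e_k$, discard the terms with $t\ge R$, and let $T\to\infty$. The pair of walkers has a positive transition matrix. Hence, for each fixed $t$, the vector $g_t$ converges to a positive vector $g$ that does not depend on $t$. Therefore
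\[
\sum_{i\in N}g(i)G_{\delta,R}(i,k)\le100\,\Theta_p(\pi_\delta(k))\,g(k),\qquad k\in N .
\]
Since the matrix is nonnegative, $\rho(G_{\delta,R})\le100\max_{k\in N}\Theta_p(\pi_\delta(k))$. Let $\delta\to0$ and then $R\to\infty$. Uniqueness of $\pi$ gives $\pi_\delta\to\pi$, and continuity of the spectral radius gives
\[
\rho(G)\le100\max_{k\in N}\Theta_p(\pi(k)).
\]
In case (a) this is at most $100/(2p-3)$.

In case (b), substitution shows that $\pi$ is proportional to the vector with entry $1$ at each $(j,0)$ and entry $\alpha\sum_ib^{i,j}\Pr(d_t^{i,j}\ge r)$ at $(j,r)$, $r\ge1$. By balance, the latter entries are at most $\alpha K\le1$. Thus $\pi(k)\ge1/\bar n$ on $N$, and $\rho(G)\le100\,\Theta_p(1/\bar n)$. The step size conditions complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the theorem]
For $t\ge1$ let $B_t(i,k)=16\gamma\,\Gamma^i(P^{t-1}e_k)$. Since $\Gamma^i(\bar X)\le\alpha K\osc(\bar X)^p$, Proposition~\ref{contr} gives $B_t(i,k)\le C\alpha e^{-c_1\alpha t}$. For $0\le\theta\le c_1/2$, the matrix $\hat B(\theta)=\sum_{t\ge1}e^{\theta\alpha t}B_t$ therefore satisfies
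\[
\|\hat B(\theta)\|\le C,\qquad\|\hat B(\theta)-16\gamma G\|\le C\theta .
\]
The spectral radius is uniformly continuous on bounded sets of $n\times n$ matrices. By Proposition~\ref{rad}, we may fix $\theta\in(0,c_1/2]$, independently of $\alpha$, so that $\rho(\hat B(\theta))\le3/4$. The matrices with norm at most $C$ and spectral radius at most $3/4$ form a compact set. Hence $(I-\hat B(\theta))^{-1}$ is bounded independently of $\alpha$.

Let $(R_t)_{t\ge0}$ be the sum of all convolution powers of $(B_t)$, including the zeroth. These matrices are nonnegative, and $\sum_te^{\theta\alpha t}R_t=(I-\hat B(\theta))^{-1}$. Iterating \eqref{rec} gives
\[
V_t^i\le\sum_{s\le t}\sum_{k\in N}R_{t-s}(i,k)\big(\zeta+8\gamma\Gamma^k(\bar Z_s)\big)
\le C\alpha^p\big(\sigma_w^p+e^{-\theta\alpha t}\osc(\bar X_0)^p\big).
\]
For $l,l'\in S$, inequality \eqref{mart} and Proposition~\ref{contr} now yield
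\[
\E|X_t^l-X_t^{l'}|^p\le Ce^{-c_1\alpha t}\osc(\bar X_0)^p
+C\alpha^p\sum_{s<t}e^{-c_1\alpha(t-s)}\big(\sigma_w^p+e^{-\theta\alpha s}\osc(\bar X_0)^p\big).
\]
Summing the geometric series, and then summing over $l,l'$, proves \eqref{cons} with $c=\theta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}\label{appC}
We first describe the construction used in all the lower bounds. Put $\omega=\exp(2\pi\sqrt{-1}/n)$ and $\nabla_i\bar x=x^{i+1}-x^i$. For $a>0$ define $Q$ by $(Q\bar x)^i=x^i+a\nabla_i\bar x$, and let $D=a(1-a)$. The Fourier vectors diagonalize $Q$, with eigenvalues
\begin{equation}\label{eig}
\lambda_m=1-a+a\omega^m,\qquad|\lambda_m|^2=1-4D\sin^2(\pi m/n).
\end{equation}
Consequently
\begin{equation}\label{ker}
k_t(j):=\nabla_jQ^te_0=\frac1n\sum_{m=0}^{n-1}(\omega^m-1)\lambda_m^t\omega^{mj}.
\end{equation}

If $\alpha K>1$, take the constant weight $K$. Then $a=\alpha K$ gives $D<0$, so every nonconstant mode grows exponentially. This proves Theorems~\ref{T3} and \ref{T4} in that case. In their proofs we may therefore assume $\alpha K\le1$.

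We use weights of the form
\begin{equation}\label{law}
\alpha b_t^i=a+M\eta_t^iU_t^i ,
\end{equation}
where $\eta_t^i$ is Bernoulli with mean $q$, $U_t^i$ is uniform on $[0,1]$, and all these variables are independent. Condition {\bf A2} holds whenever
\begin{equation}\label{adm}
a=(\gamma/4)^{1/(p-1)},\qquad M\ge a,\qquad qM^p\le a\gamma/8 .
\end{equation}
Indeed, $\E(\alpha b)^p\le a^p+q(2M)^p\le a\gamma\le\gamma\,\E(\alpha b)$. This is the second inequality of {\bf A2}, and on the ring it implies the first by Jensen's inequality. Note that \eqref{adm} gives $a\le1/4$.

Call $(t,i)$ a \emph{burst} if $\eta_t^i=1$. Put $F_T=\sum_j\omega^{-j}x_T^j$, so that $|F_T|\le n\osc(\bar x_T)$. The update matrix at time $t$ is
\[
Q+M\sum_i\eta_t^iU_t^i\,e_i\nabla_i .
\]
Given the bursts, $F_T$ is thus a polynomial, affine in each variable $U_t^i$ attached to a burst before time $T$.

A \emph{chain} is a sequence $(t_0,i_0),\ldots,(t_r,i_r)$ with $0\le t_0<\cdots<t_r<T$. Suppose that all its points are bursts. Expanding the product of the update matrices shows that the coefficient of $\prod_lU_{t_l}^{i_l}$ in $F_T$ has modulus
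\begin{equation}\label{coef}
M^{r+1}\,|\nabla_{i_0}Q^{t_0}\bar x_0|\;|\lambda_1|^{T-1-t_r}\prod_{l=1}^r|k_{t_l-t_{l-1}-1}(i_l-i_{l-1})| .
\end{equation}
This value does not depend on which other bursts occur.

\begin{Proposition}\label{ksum}
There is an absolute constant $c_*>0$ such that, for $n\ge4$ and $0<a\le1/4$,
\[
\sum_{t\ge0}\sum_j|k_t(j)|^p\ge c_*\,\Theta_p(1/n)/a .
\]
\end{Proposition}

\begin{IEEEproof}
Suppose that $L=\sqrt{Dt}$ lies in $[2,n]$. The interval $[n/(2L),n/L]$ contains at least $n/(4L)$ integers $m$. For each of them, $|\omega^m-1|\ge4m/n\ge2/L$. Since $4D\le3/4$ and $\ln(1-y)\ge-2y$ on $[0,3/4]$, we also have $|\lambda_m|^t\ge e^{-4\pi^2}\ge e^{-40}$. The Hausdorff--Young inequality, with $p'=p/(p-1)$, gives
\[
\sum_j|k_t(j)|^p\ge\Big(\frac1n\sum_m|(\omega^m-1)\lambda_m^t|^{p'}\Big)^{p-1}\ge\frac{e^{-80}}4\,L^{1-2p}.
\]
Comparison with an integral shows that
\[
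\sum_{t:\,4\le Dt\le n^2}(Dt)^{1/2-p}\ge\frac2D\int_3^nL^{2-2p}dL .
\]
Finally $D\le a$, and
\[
\Theta_p(1/n)=\int_{n/(n+1)}^nL^{2-2p}dL\le28\int_3^nL^{2-2p}dL,
\]
because the integral up to $3$ is at most $9/4$ and the integral over $[3,4]$ is at least $1/12$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the theorem]
Take $C_1=8192/c_*$. Choose $a$ as in \eqref{adm} and define $M$ by $qM^p=a\gamma/8$, where $q$ will be chosen below. The numbers
\[
\kappa_t=q(M/16)^p\sum_j|k_{t-1}(j)|^p,\qquad t\ge1,
\]
do not depend on $q$. By Proposition~\ref{ksum}, $\sum_t\kappa_t\ge c_*\gamma\Theta_p(1/n)/2048\ge4$. Hence there are $R$ and $\theta>0$, independent of $q$, such that $\sum_{t=1}^R\kappa_te^{-\theta t}\ge1$.

Define $W_0=1$ and $W_T=|\lambda_1|^{pT}+\sum_{t=1}^T\kappa_tW_{T-t}$. These numbers are positive. Induction gives $W_T\ge c\,e^{\theta T}$, where $c=\min_{T<R}W_Te^{-\theta T}>0$.

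Choose $i_0$ with $\nabla_{i_0}\bar x_0\ne0$. For each chain starting at $(0,i_0)$, consider the event that its $r+1$ points are exactly the bursts before time $T$. These events are disjoint, and each has probability at least $q^{r+1}(1-q)^{nT}$. On each event apply Lemma~\ref{poly} with the coefficient \eqref{coef}. Summing over the chains gives
\[
\E|F_T|^p\ge(1-q)^{nT}\,q(M/16)^p\,|\nabla_{i_0}\bar x_0|^p\,W_{T-1}.
\]
Choose $q$ so small that $M\ge a$ and $(1-q)^n\ge e^{-\theta/2}$. Then \eqref{adm} holds and $\E|F_T|^p$ grows exponentially. The choice of $q$ does not depend on $\bar x_0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T4}}
We keep the notation of Appendix~\ref{appC}, with $n\ge4$ and any $a\in(0,1)$. Put $\tau=n^2/D$ and $\Lambda=e^{264}$. Since $4D\sin^2(\pi/n)\le1/2$, formula \eqref{eig} gives
\begin{equation}\label{lam1}
|\lambda_1|\ge e^{-40/\tau}.
\end{equation}

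\begin{Proposition}\label{kpt}
For every $t\ge\tau$, at least $n/3$ indices $j$ satisfy $|k_t(j)|\ge n^{-2}|\lambda_1|^t$.
\end{Proposition}

\begin{IEEEproof}
The terms $m=1$ and $m=n-1$ of \eqref{ker} sum to $A_t\cos(2\pi j/n+\vartheta_t)$ for some phase $\vartheta_t$, where
\[
A_t=\frac2n|\omega-1||\lambda_1|^t\ge8n^{-2}|\lambda_1|^t .
\]
For $2\le m\le n/2$,
\[
\sin^2(\pi m/n)-\sin^2(\pi/n)\ge\frac{4m^2-\pi^2}{n^2}\ge\frac{3m^2}{2n^2}.
\]
By \eqref{eig}, it follows that $|\lambda_m/\lambda_1|^t\le e^{-3m^2}$. Since $|\omega^m-1|\le m|\omega-1|$, the remaining terms of \eqref{ker} have total modulus at most $A_t\sum_{m\ge2}me^{-3m^2}\le A_t/4$.

The squared cosine has average $1/2$ over $j$. Its modulus is therefore at least $1/2$ for at least $n/3$ indices, and at these indices $|k_t(j)|\ge A_t/4$.
\end{IEEEproof}

\begin{Proposition}\label{as}
Let $a\in(0,1)$, $a\ne1/2$, and use the weights \eqref{law} with $q=D/n^3$ and $M=\Lambda n^2$. For every nonconstant $\bar x_0$,
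\[
\liminf_{T\to\infty}T^{-1}\ln\osc(\bar x_T)\ge1/\tau\quad\text{almost surely.}
\]
\end{Proposition}

\begin{IEEEproof}
We select a chain using only the variables $\eta$. Since $a\neq1/2$, the matrix $Q$ is invertible, so $Q^t\bar x_0$ is nonconstant for every $t$. Let $(t_0,i_0)$ be the first burst with $\nabla_{i_0}Q^{t_0}\bar x_0\ne0$. It exists almost surely. Ties are broken by the smallest agent index.

For each integer $t\ge\tau$, fix a set $J_t$ of exactly $\lceil n/3\rceil$ indices given by Proposition~\ref{kpt}. Having chosen $(t_{l-1},i_{l-1})$, let $(t_l,i_l)$ be the first burst $(t,i)$ such that
\[
t-t_{l-1}-1\ge\tau,\qquad i-i_{l-1}\in J_{t-t_{l-1}-1}.
\]
Each eligible time supplies such a burst, independently of the past, with probability
\[
1-(1-q)^{\lceil n/3\rceil}\ge1-e^{-1/(3\tau)}\ge\frac1{4\tau}.
\]
The gaps $t_l-t_{l-1}$ are thus i.i.d., with mean at most $\lceil\tau\rceil+4\tau\le6\tau$.

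For $T>t_0$, let $r_T$ be the largest $l$ with $t_l<T$, and let $R_T$ be the total number of bursts before time $T$. By the strong law of large numbers, almost surely
\begin{equation}\label{lln}
\liminf_{T\to\infty}\frac{r_T}T\ge\frac1{6\tau},\qquad\lim_{T\to\infty}\frac{R_T}T=nq=\frac1\tau .
\end{equation}
By \eqref{coef} and the choice of the chain, $F_T$ has a coefficient of modulus at least
\[
c_T=M\,|\nabla_{i_0}Q^{t_0}\bar x_0|\,\Lambda^{r_T}|\lambda_1|^T .
\]
Conditionally on all the variables $\eta$, Lemma~\ref{poly} and Markov's inequality give
\[
\Pr\big(|F_T|<16^{-R_T}T^{-4}c_T\ \big|\ \eta\big)\le T^{-2}.
\]
By the Borel--Cantelli lemma, $|F_T|\ge16^{-R_T}T^{-4}c_T$ for all large $T$, almost surely. Together with \eqref{lam1} and \eqref{lln}, this yields
\[
\liminf_{T\to\infty}\frac{\ln|F_T|}T\ge\frac1\tau\Big(\frac{264}6-40-\ln16\Big)>\frac1\tau .
\]
The claim follows from $|F_T|\le n\osc(\bar x_T)$.
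\end{IEEEproof}

\begin{IEEEproof}[Proof of the theorem]
Take $C_2=8\Lambda^2$. Choose $a$ as in \eqref{adm}, and $q,M$ as in Proposition~\ref{as}. Then $M\ge a$ and
\[
qM^p\le a\Lambda^2n^{2p-3}\le a\gamma/8 .
\]
Thus {\bf A2} holds, and Proposition~\ref{as} gives the divergence.
\end{IEEEproof}

\section{Proof of Theorem \ref{T5}}
\begin{IEEEproof}
For part (a), all the networks in question satisfy {\bf A2} with
\[
K=\max\big\{k\,\E\xi,\ (\E\xi^p/\E\xi)^{1/(p-1)}\big\},
\]
so Theorem~\ref{T2}(a) applies.

For part (b), put $\bar a=\alpha\E\xi$. Suppose first that $\bar a\ge1$. Then $\E\bar x_t=Q^t\bar x_0$ with $a=\bar a$, and all eigenvalues in \eqref{eig} have modulus at least one. Hence $\E\osc(\bar x_t)\ge\osc(Q^t\bar x_0)$ stays bounded away from zero.

Now let $\bar a<1$. For each $n$, choose $a\in(0,\bar a)$ with
\[
a+\frac{\Lambda a(1-a)}{2n}=\bar a .
\]
As $n\to\infty$, this value tends to $\bar a$ strictly from below, so $a\ne1/2$ for large $n$. Let $u=a+M\eta U$ have the parameters of Proposition~\ref{as}. Then $\E u=a+qM/2=\bar a$.

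For large $y$, take $n=\lfloor\sqrt{(y-1)/\Lambda}\rfloor$, so that $u\le y$. By the tail assumption, there are arbitrarily large $y$ for which $q\le n^{-3}\le\Pr(\alpha\xi>y)$. Fix such a $y$ with $n\ge4$ and $a\ne1/2$. Then
\begin{align*}
\E(u-r)_+&=\bar a-r\le\E(\alpha\xi-r)_+&&\text{for }r\le a,\\
\E(u-r)_+&\le q\,(y-r)_+\le\E(\alpha\xi-r)_+&&\text{for }r>a.
\end{align*}
Since the means are equal, these inequalities imply $\E\varphi(u)\le\E\varphi(\alpha\xi)$ for every convex function $\varphi$; see \cite[Section 3.A]{SS}.

The vector $\bar x_T$ is affine in each single weight, so $\osc(\bar x_T)$ is convex in each single weight. Replace the independent copies of $u$ by independent copies of $\alpha\xi$, one at a time. No replacement decreases $\E\osc(\bar x_T)$. For the copies of $u$, this expectation tends to infinity by Proposition~\ref{as} and Fatou's lemma. It therefore tends to infinity for the weights $\xi$ as well.
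\end{IEEEproof}

\end{document}
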